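\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\begin{document}
\title{Exact Capacity of Complementary Insertion Channels with Small Insertion Probabilities, and a Sharp Threshold in the Binary Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Insertions destroy the alignment between the input and the output of a channel. For the standard models in which insertions create new runs, the capacity has been known only through bounds and asymptotic expansions. We determine it exactly, on an interval of insertion probabilities, for the complementary insertion channel, in which each symbol is independently followed, with probability $\alpha$, by a uniformly chosen different symbol. The binary capacity equals $1+\alpha-h(\alpha)$ if and only if $\alpha\le 1/9$. Just above this threshold, it falls short of that value by $\exp(-\Theta((\alpha-1/9)^{-1/2}))$. Thus the capacity has a phase transition of infinite order, beyond which its small-$\alpha$ series converges to the wrong value. For a $q$-ary alphabet, we obtain a closed form for $\alpha\le (q-1)/(9q-1)$. More generally, consider a memoryless channel that replaces each symbol by a nonempty word of bounded length and is sufficiently close to noiseless. We show that a single-letter expression is a lower bound on its capacity, with equality exactly when the input and output determine the alignment. Channels that insert uniformly random bits fail this condition. The proofs construct inputs with memory for which the output of the channel, or of an equivalent channel, is exactly independent and identically distributed.
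\end{abstract}

\section{Introduction}

Channels that insert or delete symbols are used to model DNA storage and recording systems with imperfect timing. Dobrushin \cite{dob} proved that the capacity of a memoryless channel of this kind is a limit of normalized mutual informations. The limit involves an optimization over arbitrarily long inputs, and it has rarely been evaluated. A survey is given in \cite{survey}.

Most of the work on insertions therefore concerns bounds. Achievable rates were obtained by Gallager \cite{gal} and by Rahmati and Duman \cite{rd}, and upper bounds based on side information by Fertonani, Duman and Erden \cite{fde}. Venkataramanan, Tatikonda and Ramchandran \cite{vtr} gave lower bounds for a family in which an inserted bit is either a \emph{duplication} of the preceding bit or a \emph{complementary insertion}, in any fixed proportion. A channel with duplications only is called sticky. It acts separately on each run, and very close bounds on its capacity are known \cite{mitz,cr}. Complementary insertions split runs, so this reduction does not apply to them.

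A second line of work expands the capacity around the noiseless channel. This was done for deletions in \cite{kms,km} and for duplications in \cite{ra}. Tegin and Duman \cite{td} considered the simple insertion channel, where the inserted bit is uniform, and Gallager's channel, where a bit is replaced by two uniform bits. For both, they gave expansions of the form $1+\alpha\log\alpha+G\alpha+\mathcal O(\alpha^{3/2-\epsilon})$.\footnote{We do not use their values of $G$. The calculation in \cite[Sec.~IV-C]{td} appears to pass from a contribution per run to a contribution per bit without dividing by the mean run length, which would affect those values.} As they point out, such an expansion guarantees nothing at a given $\alpha>0$. This leaves two questions. Can the capacity be found at a fixed insertion probability? Would the complete series determine it?

Some exact results have appeared recently. Kova\v{c}evi\'c \cite{kov} and Bouette, Pearson, Con and Ribeiro \cite{bpcr} found the capacities of certain sticky channels over ranges of their parameters. Closest to our work, Con, Doron and Ribeiro \cite{cdr} used Markov codebooks to show that the capacity of list decoding from a fraction $\alpha$ of worst-case binary insertions is $(1+\alpha)(1-h(\alpha/(1+\alpha)))$. This is also a lower bound on the Shannon capacity of the binary channel studied here. It is smaller than the true value by $\alpha^2\log e+\mathcal O(\alpha^4)$.

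In this paper, we answer both questions for the channel with complementary insertions only. To our knowledge, no member of the family in \cite{vtr} that creates new runs has had its capacity determined at any $0<\alpha<1$. Let $C_q(\alpha)$ be the capacity of the $q$-ary version, in which the inserted symbol is uniform among those that differ from the preceding symbol. We prove that
\begin{equation}\label{eq:main}
C_2(\alpha)=1+\alpha-h(\alpha)\quad\text{if and only if}\quad \alpha\le\tfrac19,
\end{equation}
and that, as $\alpha$ decreases to $1/9$,
\begin{equation*}
1+\alpha-h(\alpha)-C_2(\alpha)=\exp\Big(-\Theta\big((\alpha-\tfrac19)^{-1/2}\big)\Big).
\end{equation*}
For every $q\ge2$, we prove that
\begin{equation*}
C_q(\alpha)=(1+\alpha)\log q-h(\alpha)-\alpha\log(q-1)\qquad\text{for }\alpha\le\frac{q-1}{9q-1}.
\end{equation*}
For the four-letter alphabet of DNA, this covers $\alpha\le3/35$. For example, $C_2(0.05)=0.7636\ldots$ and $C_4(0.05)=1.7343\ldots$. In the interior of these ranges, we also find the reliability function on an interval of rates below capacity.

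By \eqref{eq:main}, the complete expansion of the binary capacity at zero is
\begin{equation*}
1+\alpha\log\alpha+(1-\log e)\alpha+\log e\sum_{k\ge2}\frac{\alpha^k}{k(k-1)}.
\end{equation*}
This series converges on all of $[0,1]$, but it equals the capacity only on $[0,1/9]$.

We also identify the property that makes the channel solvable. Fix an alphabet and a length $L$, and consider memoryless channels that replace each symbol by a nonempty word of length at most $L$. If errors are sufficiently rare, the capacity is at least a single-letter quantity $\Phi(W)$. It equals $\Phi(W)$ if and only if the input and output together determine the alignment. The two channels of \cite{td} do not have this property, and we do not determine their capacities.

The single-letter upper bound is the standard duality bound, and the work lies in deciding when it is attained. The strategy of choosing the output law first and then checking that it comes from a nonnegative input law goes back to Muroga \cite{mur}. It was used for channels with memory in \cite{av,paw}, and proposed for sticky channels in \cite{cr}. We carry it out with invariant cones, a standard tool for transfer operators. The cone in Section~\ref{sec:bin} works up to the exact threshold.

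Section~\ref{sec:pre} defines the models. Section~\ref{sec:dec} decomposes the rate and reduces achievability to a splitting property of measures. Section~\ref{sec:bin} treats the binary channel, and Section~\ref{sec:gen} treats general alphabets and error laws. Section~\ref{sec:con} concludes.

\textit{Notation:} Logarithms have base two, and $h$ is the binary entropy function. We write $\beta=1-\alpha$. The length of a word $w$ is $|w|$, and the total mass of a measure $\nu$ is $|\nu|$. Terms of a sequence with a negative index are zero.

\section{Preliminaries}\label{sec:pre}

Let $\cA$ be an alphabet of size $q\ge2$. A channel $W$ assigns to each $a\in\cA$ a distribution $W(\cdot|a)$ on the nonempty words over $\cA$ of length at most $L$. Given the input $X^n$, it draws independent \emph{blocks} $B_i\sim W(\cdot|X_i)$. The output is the concatenation $Y=B_1\cdots B_n$, without the block boundaries. We consider two classes of channels.

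\noindent\textbf{1) Unambiguous Channels:} The channel is \emph{unambiguous} if, for every input $x^n$, each word $y$ has at most one factorization $y=w_1\cdots w_n$ with all $W(w_i|x_i)>0$. This holds if the supports of the $W(\cdot|a)$ are all prefix-free, or are all suffix-free. One example inserts after $a$ a burst, with any law, that does not contain $a$. Another replaces $a$ by a random pair whose first symbol differs from $a$.

\noindent\textbf{2) Complementary Insertion Channel:} Here
\begin{equation*}
W(a|a)=1-\alpha,\qquad W(ab|a)=\frac{\alpha}{q-1}\quad(b\ne a).
\end{equation*}
The supports are suffix-free, so this channel is unambiguous. We put
\begin{equation*}
\Phi_q(\alpha)=(1+\alpha)\log q-h(\alpha)-\alpha\log(q-1),\qquad
\lambda=\lambda(\alpha)=\frac{q\alpha}{(q-1)(1-\alpha)}.
\end{equation*}

We use the following coding theorem.

\begin{theorem}[Dobrushin \cite{dob}]
The capacity of any channel $W$ as above, whether or not it is unambiguous, is
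$C(W)=\lim_{n\to\infty}\frac1n\max_{P_{X^n}}I(X^n;Y)$.
\end{theorem}

For a strictly positive distribution $Q$ on $\cA$, write $Q(w)=\prod_iQ(w_i)$, and let $Q^\infty$ be the law of an infinite independent and identically distributed (i.i.d.) sequence with marginal $Q$. Define
\begin{equation*}
D_a(Q)=\sum_wW(w|a)\log\frac{W(w|a)}{Q(w)},\qquad \Phi(W)=\inf_Q\max_aD_a(Q).
\end{equation*}
For the complementary insertion channel and uniform $Q$, we have $D_a(Q)=\Phi_q(\alpha)$ for every $a$.

\section{Decomposing the Rate and Shaping the Output}\label{sec:dec}

We first separate the rate into a single-letter term, an alignment term and an output term, in the manner of \cite{km,td}.

\begin{lemma}\label{lem:dec}
For every input and every strictly positive $Q$,
\begin{equation}\label{eq:dec}
I(X^n;Y)=\sum_{i=1}^n\mathbb E\,D_{X_i}(Q)+H(B^n|X^n,Y)-\sum_yP_Y(y)\log\frac{P_Y(y)}{Q(y)}.
\end{equation}
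If $W$ is unambiguous, then $C(W)\le\Phi(W)$. In particular, $C_q(\alpha)\le\Phi_q(\alpha)$.
\end{lemma}

\begin{proof}
We have $H(Y|X^n)=H(B^n|X^n)-H(B^n|X^n,Y)$ and $\sum_i\mathbb E D_{X_i}(Q)=-\mathbb E\log Q(Y)-H(B^n|X^n)$. These identities give \eqref{eq:dec}. The output has at most $nL$ possible lengths, and $Q$ sums to one over the words of each length. By the log-sum inequality, the last sum in \eqref{eq:dec} is at least $-\log(nL)$. The alignment term $H(B^n|X^n,Y)$ vanishes for an unambiguous channel.
\end{proof}

Call $Q$ \emph{attainable} if, for every $n$, some input $X^n$ gives $P_Y(y)\le Q(y)$ for all words $y$. The last sum in \eqref{eq:dec} is then nonpositive. Hence
\begin{equation}\label{eq:att}
C_q(\alpha)=\Phi_q(\alpha)\quad\text{whenever the uniform distribution is attainable.}
\end{equation}

For a finite signed measure $\nu$ on $\cA^{\mathbb N}$ and a word $w$, let $w\nu$ be the image of $\nu$ under the map that prepends $w$. Define
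\begin{equation*}
W_a\nu=\sum_wW(w|a)\,w\nu,\qquad W_x=W_{x_1}\cdots W_{x_n}.
\end{equation*}
These operators preserve nonnegativity and total mass.

\begin{lemma}\label{lem:split}
Let $\mathcal F$ be a family of finite nonnegative measures that contains $Q^\infty$. Suppose that each $\nu\in\mathcal F$ has a splitting
\begin{equation*}
\nu=\sum_{a\in\cA}W_a\nu^a\qquad\text{with all }\nu^a\in\mathcal F.
\end{equation*}
Then some input process has an infinite output with law $Q^\infty$, and $Q$ is attainable.
\end{lemma}

\begin{proof}
Put $\nu^{\varnothing}=Q^\infty$, $\nu^{xa}=(\nu^x)^a$ and $P(x)=|\nu^x|$. Then $P(\varnothing)=1$ and $P(x)=\sum_aP(xa)$, so $P$ defines an input process. Iterating the splitting gives
\begin{equation*}
Q^\infty=\sum_{|x|=n}W_x\nu^x.
\end{equation*}
The first $n$ blocks contain at least $n$ symbols. The marginal of the right side on the first $n$ symbols is therefore that of the output under $P$. Since $n$ is arbitrary, the infinite output has law $Q^\infty$. The output of $X^n$ is a prefix of it, so $P_Y(y)\le Q(y)$.
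\end{proof}

After normalization, $\nu^x$ is the law that the remaining output must have once $x$ has been sent.

\section{Capacity of the Binary Complementary Insertion Channel}\label{sec:bin}

In this section $q=2$, so that $\lambda=2\alpha/\beta$. The value $\alpha=1/9$ corresponds to $\lambda=1/4$.

\begin{theorem}\label{thm:bin}
Let $g(\alpha)=1+\alpha-h(\alpha)-C_2(\alpha)$. Then $g(\alpha)=0$ for $0\le\alpha\le1/9$, and $g(\alpha)>0$ for $1/9<\alpha\le1$. Moreover, there are constants $c_1,c_2,\epsilon_0>0$ such that
\begin{equation*}
\exp\Big(-\frac{c_1}{\sqrt{\alpha-1/9}}\Big)\le g(\alpha)\le\exp\Big(-\frac{c_2}{\sqrt{\alpha-1/9}}\Big)
\qquad\text{for }0<\alpha-\tfrac19<\epsilon_0.
\end{equation*}
\end{theorem}

The theorem follows from Lemmas~\ref{lem:ach}, \ref{lem:above} and~\ref{lem:conv}. Throughout, we measure the distance from the threshold by
\begin{equation*}
\eta=4\lambda-1=\frac{9\alpha-1}{1-\alpha}.
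\end{equation*}

\subsection{An Equivalent Channel}

Reverse the input and output words, so that a bit $a$ becomes $a$ or $\bar aa$. Then replace each word by its successive differences modulo two, taking the bit before the word to be $\zero$. Each reversed block ends with its own input bit, so the result is the memoryless channel $V$ with
\begin{equation}\label{eq:V}
V_\zero=\beta\,\zero+\alpha\,\one\one,\qquad V_\one=\beta\,\one+\alpha\,\zero\one.
\end{equation}
Here a distribution is written as a formal sum of words. Both transformations are bijections that preserve length. They therefore preserve the capacity and the attainability of the uniform distribution. We work with $V$ for the rest of this section. For every input,
\begin{equation}\label{eq:IH}
I(X^n;Y)=H(Y)-nh(\alpha),\qquad \mathbb E|Y|=n(1+\alpha).
\end{equation}

\subsection{Calculation of the Splitting}

Assume that $\lambda\le1/2$. Let $\mu$ be the uniform measure on infinite binary sequences, so that $\mu=\frac12(\zero\mu+\one\mu)$. Let $Z$ be the operator $\nu\mapsto\lambda\,\one\nu$. Since $Z\mu\le2\lambda\mu$, the measures $\omega_k=Z^k(I-Z)\mu$ satisfy
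\begin{equation}\label{eq:omega}
\omega_k\ge0,\qquad\sum_{k\ge0}\omega_k=\mu,\qquad\omega_0\ge(1-2\lambda)\mu.
\end{equation}
For a bounded real sequence $d=(d_k)_{k\ge0}$, define
\begin{equation*}
\nu[d]=\sum_{k\ge0}d_k\omega_k.
\end{equation*}
The all-ones sequence $\ones$ gives $\nu[\ones]=\mu$. We use the supremum norm on sequences and identify $d$ with the series $\sum_kd_kz^k$.

Define a bounded linear map $E$ on sequences by
\begin{equation}\label{eq:E}
(Ed)_0=\tfrac34(d_0+d_1),\qquad (Ed)_k=\tfrac34d_{k+1}+\tfrac14(Ed)_{k-2}\quad(k\ge1).
\end{equation}
Equivalently, $(1-z^2/4)Ed=\frac34\big(d-(1-z)d_0\big)/z$. Also define
\begin{equation*}
Fd=d_0\ones-\tfrac z3Ed,\qquad Jd=4\lambda d+(1-4\lambda)d_0\ones,\qquad
T_\zero=FJ,\qquad T_\one=\tfrac23EJ.
\end{equation*}
Both $F$ and $J$ leave the zeroth entry unchanged.

\begin{lemma}\label{lem:id}
For $\lambda\le1/2$ and every bounded sequence $d$,
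\begin{equation}\label{eq:id}
\nu[d]=\frac1{2\beta}\big(V_\zero\,\nu[T_\zero d]+V_\one\,\nu[T_\one d]\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $(1-z)d=d_0+zf(z)$. Then
\begin{equation*}
\nu[d]=d_0\mu+Zf(Z)\mu=\tfrac12\,\zero\,d_0\mu+\tfrac12\,\one\big(d_0+2\lambda f(Z)\big)\mu.
\end{equation*}
By \eqref{eq:V}, we have $V_\zero=\beta(\zero+\frac12\one Z)$ and $V_\one=\beta(\one+\frac12\zero Z)$. Consequently, $\nu[d]=\frac1{2\beta}\big(V_\zero u(Z)\mu+V_\one v(Z)\mu\big)$ whenever the series $u$ and $v$ have bounded coefficients and satisfy
\begin{equation*}
u+\tfrac z2v=d_0,\qquad v+\tfrac z2u=d_0+2\lambda f.
\end{equation*}
Eliminate $u$ and use $(1-z)Jd=d_0+4\lambda zf$. This gives
\begin{equation*}
\Big(1-\frac{z^2}4\Big)v=\Big(1-\frac z2\Big)d_0+\frac{(1-z)Jd-d_0}{2z}
=(1-z)\,\frac{Jd-(1-z)d_0}{2z}.
\end{equation*}
Hence the solution is $v=(1-z)T_\one d$ and $u=d_0-\frac z2v=(1-z)T_\zero d$, which proves \eqref{eq:id}.
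\end{proof}

\subsection{An Invariant Cone}

Let $\sigma_k(d)=d_0+\dots+d_k$, and write $d\preceq d'$ if $\sigma_k(d)\le\sigma_k(d')$ for all $k$. Summing \eqref{eq:E} gives
\begin{equation}\label{eq:sigma}
\sigma_k(Ed)=\tfrac34\sigma_{k+1}(d)+\tfrac14\sigma_{k-2}(Ed)\qquad(k\ge0).
\end{equation}
By \eqref{eq:E} and \eqref{eq:sigma}, the map $E$ preserves both the entrywise order and $\preceq$. Define a convex cone $\cK$ and a box $\cB$ by
\begin{align*}
\cK&=\{d:\ d_0>0,\ \ 0\le d_k\le1.01\,d_0\text{ for all }k,\ \ d\preceq Ed\},\\
\cB&=\{d:\ d_0=1,\ \ 0.48\le d_1\le0.7,\ \ 0.6\le d_k\le1.01\text{ for }k\ge2\}.
\end{align*}
The constants leave a margin that will be needed above the threshold.

\begin{lemma}\label{lem:cone}
The following statements hold.
\begin{enumerate}
\item[(a)] $E\cK\subseteq\cK$.
\item[(b)] $\ones\in\cK$ and $\cB\subseteq\cK$.
\item[(c)] Let $d\in\cK$ with $d_0=1$. Every sequence $d'$ with $d'_0=1$ and $\|d'-Fd\|\le0.01$ belongs to $\cB$.
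\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $d\in\cK$. Then $Ed\ge0$. The relation $d\preceq Ed$ implies $Ed\preceq E^2d$ and $(Ed)_0\ge d_0$. Induction in \eqref{eq:E} now gives $(Ed)_k\le1.01(Ed)_0$.

(b) Put $\delta_k=\sigma_k(Ed)-\sigma_k(d)$. We must show that $\delta_k\ge0$. By \eqref{eq:sigma},
\begin{equation*}
4\delta_k=3d_{k+1}-d_k-d_{k-1}+\delta_{k-2}.
\end{equation*}
For $d=\ones$, the claim follows by induction. For $d\in\cB$, put $s_k=\frac34d_{k+1}-\delta_k$. Then $s_0=1/4$, $s_1=(1+d_1)/4\le0.425$, and
\begin{equation*}
s_k=\tfrac14d_k+\tfrac1{16}d_{k-1}+\tfrac14s_{k-2}\qquad(k\ge2).
\end{equation*}
Since $\frac5{16}(1.01)+\frac14(0.425)<0.425$, every $s_k$ is at most $0.425$. Thus $\delta_0\ge0.36-0.25>0$, and $\delta_k\ge0.45-0.425>0$ for $k\ge1$.

(c) We have $1\le(Ed)_0\le1.51$. Induction in \eqref{eq:E} gives $0\le(Ed)_k\le\frac34(1.01)+\frac14(1.51)<1.14$ for $k\ge1$. Therefore $(Fd)_1\in[0.49,0.67]$, and $(Fd)_k\in[0.62,1]$ for $k\ge2$. The claim follows.
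\end{proof}

\subsection{Achievability}

\begin{lemma}[Achievability up to the threshold]\label{lem:ach}
For $\alpha\le1/9$, the uniform distribution is attainable and $g(\alpha)=0$.
\end{lemma}

\begin{proof}
Since $4\lambda\le1$, the sequence $Jd$ is a convex combination of $d$ and $d_0\ones$. Hence $J\cK\subseteq\cK$. By Lemma~\ref{lem:cone}, the maps $E$ and $F$ also preserve $\cK$, and so do $T_\zero$ and $T_\one$. By \eqref{eq:omega} and Lemma~\ref{lem:id}, the family $\{\nu[d]:d\in\cK\}$ satisfies the hypotheses of Lemma~\ref{lem:split}. Now apply \eqref{eq:att}.
\end{proof}

The optimal input to $V$ is explicit. For a word $x$ of length $n$, it is given by
\begin{equation}\label{eq:P}
P(x)=|\nu^x|,\qquad \nu^x=(2\beta)^{-n}\,\nu[T_{x_n}\cdots T_{x_1}\ones].
\end{equation}
We next show that, slightly above the threshold, these measures remain positive as long as $x$ has no very long run of ones. Restarting the input after each such run costs little rate.

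\begin{lemma}[Achievability above the threshold]\label{lem:above}
Let $0<\eta\le10^{-4}$ and $N=\lfloor1/(100\sqrt\eta)\rfloor$. Then $g(\alpha)\le(4/5)^N\log3$.
\end{lemma}

\begin{proof}
\emph{Step 1: Runs of ones.} Put $u_m=(E^m\ones)_0$. Since $E^m\ones\in\cK$, the sequence $u_m$ is nondecreasing. Since $E$ preserves the entrywise order, $\|E^m\|=\|E^m\ones\|\le1.01u_m$. For $d\ge0$, equation \eqref{eq:sigma} gives $\sigma_k(Ed)\le\sigma_{k+1}(d)$. Hence $u_m\le\sigma_m(\ones)=m+1$.

Let $A=EJ$. We claim that
\begin{equation}\label{eq:pert}
\|A^m-E^m\|\le10^{-3}u_m\qquad(0\le m\le N).
\end{equation}
We have $\|J-I\|\le2\eta$ and
\begin{equation*}
A^m-E^m=\sum_{j=0}^{m-1}E^{m-j}(J-I)A^j.
\end{equation*}
If \eqref{eq:pert} holds for all $j<m$, then $\|A^j\|\le2u_m$ for these $j$. The sum then has norm at most $4.04\,\eta mu_m^2\le10\,\eta m^2u_m\le10^{-3}u_m$. This proves \eqref{eq:pert} by induction.

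\emph{Step 2: Positivity.} Let $d\in\cB\cup\{\ones\}$ and $m\le N$. Put
\begin{equation*}
a=\frac{A^md}{(E^md)_0},\qquad b=\frac{E^md}{(E^md)_0}.
\end{equation*}
Then $b\in\cK$ and $b_0=1$. Since $d\ge0.48\cdot\ones$, we have $(E^md)_0\ge0.48u_m$. By \eqref{eq:pert}, it follows that $\|a-b\|\le0.0022$, and hence that $\|J(a/a_0)-b\|\le0.005$. The last difference has zeroth entry zero, and $\|E\|<2$. Therefore $\|T_\zero(a/a_0)-Fb\|\le0.01$, and Lemma~\ref{lem:cone}(c) gives
\begin{equation}\label{eq:return}
T_\zero(a/a_0)\in\cB.
\end{equation}
By \eqref{eq:omega}, we have $(1-2\lambda)\mu\le\nu[b]\le1.01\mu$. Together with $\|a-b\|\le0.0022$ and \eqref{eq:return}, this yields
\begin{equation}\label{eq:dens}
0.49\mu\le\nu[a]\le1.02\mu,\qquad|\nu[T_\zero a]|\ge0.48a_0\ge0.47.
\end{equation}

Let $x$ be a word with no run of more than $N$ ones. By \eqref{eq:return} and induction on the number of zeros in $x$, the sequence $T_{x_n}\cdots T_{x_1}\ones$ is a positive multiple of a sequence $a$ of the above form. Thus \eqref{eq:P} and \eqref{eq:dens} give
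\begin{equation}\label{eq:good}
P(x)>0,\qquad\nu^x\ge\tfrac13P(x)\mu,\qquad P(x\zero)\ge\tfrac15P(x).
\end{equation}
Lemma~\ref{lem:id} still gives $\nu^x=V_\zero\nu^{x\zero}+V_\one\nu^{x\one}$, and so $P(x)=P(x\zero)+P(x\one)$.

\emph{Step 3: Restarting.} Let $\mathcal S$ be the set of words in which $\one^N$ first occurs at the end. Generate input bits with conditional probabilities $P(x\zero)/P(x)$ and $P(x\one)/P(x)$ until the history $x$ belongs to $\mathcal S$. Then restart with an empty history. Let $R$ be the number of restarts up to time $n$. By \eqref{eq:good}, the conditional probability of a one never exceeds $4/5$. Hence $\mathbb ER\le n(4/5)^N$.

Let $\mathcal T$ be a prefix-free set of words, each of which either avoids $\one^N$ or belongs to $\mathcal S$. If $\mathcal T$ is finite, split $\mu$ at every proper prefix of a word in $\mathcal T$, and discard the nonnegative terms outside $\mathcal T$. This gives $\sum_{x\in\mathcal T}V_x\nu^x\le\mu$. The inequality extends to infinite $\mathcal T$ by monotone convergence. By \eqref{eq:good},
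\begin{equation}\label{eq:three}
\sum_{x\in\mathcal T}P(x)V_x\mu\le3\mu.
\end{equation}

An input of length $n$ with $j$ restarts has the form $s_1\cdots s_jx'$, where $s_i\in\mathcal S$ and $x'$ avoids $\one^N$. Its probability is $P(s_1)\cdots P(s_j)P(x')$. Apply \eqref{eq:three} first to the sum over $x'$, whose length is fixed by the $s_i$, and then to the sums over $s_j,\dots,s_1$. We obtain
\begin{equation*}
\sum_y\Pr(Y=y,R=j)\,y\mu\le3^{j+1}\mu.
\end{equation*}
Evaluating both sides on the sequences that begin with a given word $y$ shows that $\Pr(Y=y,R=j)\le3^{j+1}2^{-|y|}$. Consequently,
\begin{equation*}
H(Y)\ge H(Y,R)-\log(n+1)\ge n(1+\alpha)-(\mathbb ER+1)\log3-\log(n+1).
\end{equation*}
The lemma follows from \eqref{eq:IH}.
\end{proof}

\subsection{Converse}

Fix $1/9<\alpha<1$. We show that equality in the upper bound would force uniform output statistics, and that no input produces them.

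For each $n$, choose an input that maximizes $I(X^n;Y)$. Let $\pi_n(w)$ be the expected number of occurrences of $w$ as a consecutive subword of $Y$, divided by $n(1+\alpha)$. Pass to a subsequence along which $\pi_n(w)\to\pi(w)$ for every $w$. Then $\pi(\varnothing)=1$ and
\begin{equation*}
\pi(w)=\pi(w\zero)+\pi(w\one)=\pi(\zero w)+\pi(\one w).
\end{equation*}
Thus $\pi$ is the law of a stationary binary process $U_1,U_2,\dots$. Put
\begin{equation*}
\Delta_k=\sum_{|w|=k+1}\big|\pi(w)-2^{-k-1}\big|.
\end{equation*}

\begin{lemma}\label{lem:pinsker}
For every $k\ge0$, we have $g(\alpha)\ge\Delta_k^2/(2k+2)$.
\end{lemma}

\begin{proof}
Describe $Y$ by its length, its first $k$ bits, and its remaining bits under the transition probabilities $p_n(b|w)=\pi_n(wb)/(\pi_n(w\zero)+\pi_n(w\one))$, where $|w|=k$. Entropy is at most cross-entropy, so
\begin{equation*}
H(Y)\le\log(n+1)+k-n(1+\alpha)\sum_{|w|=k}\sum_b\pi_n(wb)\log p_n(b|w).
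\end{equation*}
Terms with $\pi_n(wb)=0$ are omitted. Passing to the limit and using \eqref{eq:IH} and stationarity gives
\begin{equation*}
C_2(\alpha)+h(\alpha)\le(1+\alpha)H(U_{k+1}|U^k)\le(1+\alpha)\frac{H(U^{k+1})}{k+1}.
\end{equation*}
Finally, $k+1-H(U^{k+1})\ge\Delta_k^2/2$ by Pinsker's inequality.
\end{proof}

Let $\tau(t)=\sum_{j\ge0}\frac1{2j+1}\binom{3j}{j}t^{2j+1}$ be the power series solution of $\tau-\tau^3=t$ with $\tau(0)=0$. Its radius of convergence is $t_c=2/(3\sqrt3)=0.3849\ldots$. On the disc $|t|<t_c$, it is injective and satisfies $|\tau|<1/\sqrt3$. It maps $[0,t_c)$ increasingly onto $[0,1/\sqrt3)$. Define
\begin{equation}\label{eq:M}
M(t)=\sum_{k\ge0}M_kt^k=\frac{\lambda}{2(1+\beta\tau)(\lambda-\tau+\tau^2)},\qquad\tau=\tau(t).
\end{equation}

\begin{lemma}\label{lem:obstruction}
There is an absolute constant $c_0>1$ such that $\Delta_k\ge-c_0^{-k}M_k$ for every $k\ge0$.
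\end{lemma}

\begin{proof}
After passing to a further subsequence, we may assume that the limits
\begin{equation*}
m(x)=\lim\frac1n\sum_{i=0}^{n-|x|-1}\Pr\big(X_{i+1}\cdots X_{i+|x|}=x,\ B_{i+|x|+1}\text{ begins with }\zero\big)
\end{equation*}
exist for all words $x$, including the empty word. They are nonnegative.

By \eqref{eq:V}, every $\zero$ in the output begins a block. An occurrence of $w\zero$ is therefore of one of two types. In the first type, $w$ consists of whole blocks. In the second, $w=\one w'$, where the initial $\one$ ends a block of length two and $w'$ consists of whole blocks. The blocks are independent given the input, and each has length two with probability $\alpha$ whatever its input bit. Counting both types gives the following identity of formal sums of words:
\begin{equation}\label{eq:formal}
(1+\alpha)\sum_w\pi(w\zero)\,w=(\varnothing+\alpha\,\one)\sum_xm(x)V_x.
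\end{equation}
Multiplication here is concatenation, and every coefficient is a finite sum.

Apply the multiplicative map $\chi$ defined by $\chi(\one)=(\beta/\alpha)\tau$ and $\chi(\zero)=-(\beta/\alpha)\tau^2$. It satisfies
\begin{equation*}
\chi(V_\zero)=0,\qquad\chi(V_\one)=\frac{\beta^2}{\alpha}(\tau-\tau^3)=\frac{\beta^2}{\alpha}t.
\end{equation*}
Only the inputs $\one^k$ survive, and \eqref{eq:formal} becomes an identity of formal power series:
\begin{equation*}
M^\pi(t):=\frac{\sum_w\pi(w\zero)\chi(w)}{1+\beta\tau}
=\frac1{1+\alpha}\sum_{k\ge0}m(\one^k)\Big(\frac{\beta^2}\alpha\Big)^kt^k.
\end{equation*}
In particular, every coefficient $M^\pi_k$ is nonnegative. Since $\frac12(\chi(\zero)+\chi(\one))=(\tau-\tau^2)/\lambda$, replacing $\pi(w\zero)$ by $2^{-|w|-1}$ in the definition of $M^\pi$ gives exactly $M$.

We have $\beta/\alpha<8$, and only words with $|w|\le j$ contribute to the coefficient of $\tau^j$ in the numerator of $M^\pi$. For $j\le k$, the replacement therefore changes that coefficient by at most $(j+1)8^j\Delta_k\le16^j\Delta_k$. As $\tau(t)$ has nonnegative coefficients, $|M^\pi_k-M_k|$ is at most $\Delta_k$ times the coefficient of $t^k$ in
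\begin{equation*}
\frac1{(1-16\tau(t))(1-\tau(t))}.
\end{equation*}
This fixed series has constant term one and a positive radius of convergence. Its $k$th coefficient is thus at most $c_0^k$ for some absolute $c_0>1$. Hence $0\le M_k^\pi\le M_k+c_0^k\Delta_k$.
\end{proof}

\begin{lemma}[Converse]\label{lem:conv}
We have $g(\alpha)>0$ for $1/9<\alpha\le1$. Moreover, $g(\alpha)\ge\exp(-\mathcal O(\eta^{-1/2}))$ as $\eta\downarrow0$.
\end{lemma}

\begin{proof}
The case $\alpha=1$ follows from $C_2(1)\le1$. For $1/9<\alpha<1$, Lemmas~\ref{lem:pinsker} and~\ref{lem:obstruction} show that it suffices to find a negative coefficient of $M$.

The function $M$ is meromorphic on $|t|<t_c$. Since $\lambda>1/4$, it has no pole on $[0,t_c)$. Pringsheim's theorem \cite[Thm.~IV.6]{fs} states that a power series with nonnegative coefficients and finite positive radius of convergence $\rho$ is singular at the point $\rho$. If every $M_k$ were nonnegative, the series would therefore converge on $[0,t_c)$, and $M$ would be nondecreasing there. But both factors in the denominator of \eqref{eq:M} are positive and strictly increasing for $1/2<\tau<1/\sqrt3$. This contradiction proves that $g(\alpha)>0$.

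For the quantitative bound, let $\eta\downarrow0$. The roots of $\lambda-\tau+\tau^2$ are $\tau_\pm=(1\pm i\sqrt\eta)/2$. Since $\tau(3/8)=1/2$ and $\tau$ is injective, the only poles of $M$ in $|t|\le0.38$, for small $\eta$, are
\begin{equation*}
t_\pm=\tau_\pm-\tau_\pm^3=\frac\lambda2\,(3\pm i\sqrt\eta).
\end{equation*}
Their modulus tends to $3/8$, and $\theta=\arg t_+=\arctan(\sqrt\eta/3)$. The residue at $t_+$ is
\begin{equation*}
\frac{\lambda(1-3\tau_+^2)}{2(1+\beta\tau_+)\,i\sqrt\eta}=\frac{9/416+o(1)}{i\sqrt\eta}.
\end{equation*}
On the circle $|t|=0.38$, the function $M$ is bounded uniformly in small $\eta$. The residue theorem now gives, uniformly in $k$,
\begin{equation*}
M_k=\frac{2\,|t_+|^{-k-1}}{\sqrt\eta}\Big(\frac9{416}\sin\big((k+1)\theta\big)+o(1)\Big).
\end{equation*}
Choose $k+1=\lfloor3\pi/(2\theta)\rfloor=\mathcal O(\eta^{-1/2})$. The sine tends to $-1$, so $M_k\le-1$ for small $\eta$. Lemmas~\ref{lem:pinsker} and~\ref{lem:obstruction} then give $g(\alpha)\ge c_0^{-2k}/(2k+2)$.
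\end{proof}

Since $\eta$ is comparable to $\alpha-1/9$ near the threshold, this completes the proof of Theorem~\ref{thm:bin}.

\section{Capacity for General Alphabets and Error Laws}\label{sec:gen}

We now prove the two remaining capacity formulas.

\begin{theorem}\label{thm:q}
Let $q\ge2$ and $0\le\alpha\le(q-1)/(9q-1)$. Then the uniform distribution is attainable for the complementary insertion channel, and $C_q(\alpha)=\Phi_q(\alpha)$.
\end{theorem}

For a general channel $W$, let $H_a$ be the entropy of $W(\cdot|a)$. Let $\Lambda_{ab}$ be the expected number of occurrences of the symbol $b$ in a block drawn from $W(\cdot|a)$.

\begin{theorem}\label{thm:gen}
For every $q\ge2$ and $L\ge1$, there is $\alpha_0>0$ with the following property. Let $W$ be a $q$-ary channel with nonempty blocks of length at most $L$, such that $W(a|a)\ge1-\alpha_0$ for all $a$. Then
\begin{equation*}
C(W)\ge\Phi(W),
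\end{equation*}
with equality if and only if $W$ is unambiguous. In that case, $C(W)$ is the unique real solution $c$ of
\begin{equation}\label{eq:root}
\sum_{b\in\cA}2^{-\ell_b(c)}=1,\qquad\ell_b(c)=\sum_{a\in\cA}(\Lambda^{-1})_{ba}(H_a+c).
\end{equation}
\end{theorem}

For $L=1$, equation \eqref{eq:root} is Muroga's formula \cite{mur}.

\subsection{Calculation of the Splitting}

Assume that $W(a|a)>0$ for all $a$, and fix a strictly positive $Q$. Put $\gamma_a(a)=0$ and
\begin{equation*}
\gamma_a(w)=\frac{Q(a)W(w|a)}{W(a|a)Q(w)}\quad(w\ne a),\qquad
\varepsilon=\sum_{j\ge0}2^j\max_{|w|=j+1}\sum_a\gamma_a(w).
\end{equation*}

\begin{lemma}\label{lem:shape}
If $\varepsilon\le1/4$, then some input process has output law $Q^\infty$, so $Q$ is attainable. If $\varepsilon\le1/5$, the process can be chosen so that each symbol $a$ has conditional probability at least $Q(a)/12$ given any past input.
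\end{lemma}

\begin{proof}
Consider sequences $\phi=(\phi_k)_{k\ge0}$, where $\phi_k$ is a real function on $\cA^k$, for which $\|\phi\|=\sum_k2^k\max|\phi_k|$ is finite. Such a sequence represents the function $\phi(y)=\sum_k\phi_k(y_1\cdots y_k)$ on $\cA^{\mathbb N}$. Define its margin by
\begin{equation*}
\operatorname{mar}(\phi)=\phi_0-\sum_{k\ge1}2^k\max|\phi_k|.
\end{equation*}
Then $\phi(y)\ge\operatorname{mar}(\phi)$ for every $y$, and $|\operatorname{mar}(\phi)-\operatorname{mar}(\phi')|\le\|\phi-\phi'\|$. Let $\mathcal F$ consist of the measures whose density with respect to $Q^\infty$ has a representation with nonnegative margin. These measures are nonnegative, and $Q^\infty\in\mathcal F$.

For a family $\psi=(\psi^b)_{b\in\cA}$ of such sequences, use the norm $\sum_k2^k\max_b\max|\psi^b_k|$. Define the operator $\Gamma$ by
\begin{equation*}
(\Gamma\psi)^b_k(y_1\cdots y_k)=\sum_{j=0}^k\sum_a\gamma_a(by_1\cdots y_j)\,\psi^a_{k-j}(y_{j+1}\cdots y_k).
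\end{equation*}
Its norm is at most $\varepsilon$. Let $\nu^a$ have density $Q(a)\psi^a/W(a|a)$. Prepending a word $w$ divides a density by $Q(w)$ and moves it to the sequences that begin with $w$. Hence the density of $\sum_aW_a\nu^a$ at the sequence $by$ is $((I+\Gamma)\psi)^b(y)$.

Take a nonzero $\nu\in\mathcal F$, represented by $\phi$, and scale it so that $\phi_0=1$. The function $y\mapsto\phi(by)$ is represented by $u^b$, where
\begin{equation*}
u^b_0=1+\phi_1(b),\qquad u^b_k(y_1\cdots y_k)=\phi_{k+1}(by_1\cdots y_k)\quad(k\ge1).
\end{equation*}
With $s=\max|\phi_1|$, the condition $\operatorname{mar}(\phi)\ge0$ gives $\sum_{k\ge1}2^k\max_b\max|u^b_k|\le\frac12-s$. Therefore $\|u\|\le3/2$, and $\operatorname{mar}(u^b)\ge1/2$ for every $b$.

The choice $\psi=(I+\Gamma)^{-1}u$ gives a splitting $\nu=\sum_aW_a\nu^a$. By the Neumann series,
\begin{equation*}
\operatorname{mar}(\psi^a)\ge\frac12-\|\psi-u\|\ge\frac12-\frac32\cdot\frac{\varepsilon}{1-\varepsilon}.
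\end{equation*}
This is nonnegative when $\varepsilon\le1/4$, so Lemma~\ref{lem:split} applies. When $\varepsilon\le1/5$, it is at least $1/8$. In that case $|\nu^a|\ge Q(a)/8$ and $|\nu|\le3/2$, which gives the bound on the conditional probabilities.
\end{proof}

\subsection{Achievability and Converse}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
For uniform $Q$, the only nonzero weights are $\gamma_a(ab)=\lambda$ with $b\ne a$. Thus $\varepsilon=2\lambda$. The condition $\varepsilon\le1/4$ is equivalent to $\alpha\le(q-1)/(9q-1)$. Apply Lemma~\ref{lem:shape} and \eqref{eq:att}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
As $\alpha_0\to0$, we have $\Lambda\to I$ and $H_a\to0$, uniformly over the channels considered. For small $\alpha_0$, each $\ell_b(c)$ is therefore an affine function with slope close to one and intercept close to zero. Hence \eqref{eq:root} has a unique solution $c$, and the distribution $Q(b)=2^{-\ell_b(c)}$ is close to uniform. It satisfies
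\begin{equation*}
D_a(Q)=-H_a+\sum_b\Lambda_{ab}\ell_b(c)=c\qquad\text{for every }a,
\end{equation*}
so $\Phi(W)\le c$. By decreasing $\alpha_0$, we can also ensure that $\varepsilon\le1/5$. For the input supplied by Lemma~\ref{lem:shape}, equation \eqref{eq:dec} gives
\begin{equation}\label{eq:low}
I(X^n;Y)\ge nc+H(B^n|X^n,Y).
\end{equation}
Thus $C(W)\ge c\ge\Phi(W)$. If $W$ is unambiguous, Lemma~\ref{lem:dec} gives equality throughout.

Otherwise, there is a word $x^*$, of some length $m$, for which the entropy $h^*=H(B^m|X^m=x^*,B_1\cdots B_m)$ of the blocks given their concatenation is positive. Take $n$ divisible by $m$, and cut the input into segments of length $m$. Revealing the output of every segment can only decrease $H(B^n|X^n,Y)$. Given this information and the input, the blocks of different segments are independent. Each segment equals $x^*$ with probability at least $12^{-m}Q(x^*)$. Therefore
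\begin{equation*}
H(B^n|X^n,Y)\ge\frac nm\,12^{-m}Q(x^*)\,h^*,
\end{equation*}
and \eqref{eq:low} gives $C(W)>\Phi(W)$.
\end{proof}

\subsection{The Reliability Function}

The same inputs determine the best error exponent near capacity. Let $P_e(n,R)$ be the least average error probability of a code of length $n$ with $\lceil2^{nR}\rceil$ messages on the complementary insertion channel. Put $\alpha_2=1/9$, and $\alpha_q=(q-1)/(9q-1)$ for $q\ge3$.

\begin{corollary}
Let $0<\alpha<\delta\le\alpha_q$, and suppose that $\lambda(\delta)^2\le\lambda(\alpha)$. At insertion probability $\alpha$ and rate $R=\Phi_q(\delta)$,
\begin{equation*}
\lim_{n\to\infty}-\frac1n\log P_e(n,R)=D(\delta\|\alpha):=\delta\log\frac\delta\alpha+(1-\delta)\log\frac{1-\delta}{1-\alpha}.
\end{equation*}
\end{corollary}

\begin{proof}
Draw the codewords independently from an input law that attains the uniform distribution at insertion probability $\delta$. Fix a word $y$ of length $n+k$. At insertion probability $\delta$, each input compatible with $y$ produces it with probability $(\delta/(q-1))^k(1-\delta)^{n-k}$. By attainability, a random codeword is compatible with $y$ with probability at most
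\begin{equation*}
\frac{q^{-n-k}}{(\delta/(q-1))^k(1-\delta)^{n-k}}=2^{-nR}\lambda(\delta)^{n\delta-k}.
\end{equation*}
Let $K\sim\operatorname{Bin}(n,\alpha)$ be the number of insertions. Since $1\le\lambda(\delta)/\lambda(\alpha)\le1/\lambda(\delta)$, the union bound gives
\begin{equation*}
P_e(n,R)\le\mathbb E\min\{1,\lambda(\delta)^{n\delta-K}\}
\le\mathbb E\Big(\frac{\lambda(\delta)}{\lambda(\alpha)}\Big)^{K-n\delta}=2^{-nD(\delta\|\alpha)}.
\end{equation*}

Conversely, given $K=k$, the output of any codeword is uniform on $\binom nk(q-1)^k$ of the $q^{n+k}$ words of its length. The conditional probability of correct decoding is therefore at most
\begin{equation*}
\frac{2^{-nR}q^{n+k}}{\binom nk(q-1)^k}=2^{n(\Phi_q(k/n)-R)+o(n)}.
\end{equation*}
Since $\Phi_q'(\delta)=\log\lambda(\delta)<0$, this tends to zero for $k=\lceil n\delta'\rceil$ with $\delta'$ slightly larger than $\delta$. Hence $P_e(n,R)\ge2^{-nD(\delta'\|\alpha)-o(n)}$. Let $\delta'$ decrease to $\delta$.
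\end{proof}

\section{Conclusions}\label{sec:con}

We found the capacity of the complementary insertion channel on an explicit interval of insertion probabilities for every alphabet size, and showed that the binary interval $[0,1/9]$ cannot be enlarged. Beyond it, a uniform output would require negative probabilities for certain events involving alternating input strings. The formula then fails, at first by less than any power of $\alpha-1/9$. An expansion around the noiseless channel can thus be known to all orders, and converge, without determining the capacity.

Several questions remain. For every $q$, the formula must fail near $\alpha=1$, because $\Phi_q(1)>\log q$, but we do not know where it first fails for $q\ge3$. The binary capacity for $1/9<\alpha<1$ is also open. For the simple and Gallager insertion channels with small $\alpha$, Theorem~\ref{thm:gen} shows that ambiguity in the alignment raises the capacity strictly above $\Phi(W)$. An exact formula for those channels would have to account for the alignment term in \eqref{eq:dec}.

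\end{document}
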